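# Long-Time Accuracy of 3DVar with Surrogate Models: A Proof with One Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned forecast models can be accurate over a single time step and yet unstable when iterated. Adrian, Sanz-Alonso, and Willett showed that a 3DVar filter built on such a model still tracks the true state over long times, provided the observations are informative enough. Their proof passes through a second filter that runs the true dynamics, and it solves two error recursions. This note proves the same theorem from one identity and one scalar recursion, without the second filter. The argument also gives an explicit constant and a bound at every finite time.

## 1 Introduction

Data assimilation estimates the state of a dynamical system by alternating model forecasts with corrections from partial, noisy observations. In weather prediction the forecasts are costly, which motivates replacing the physical model with a machine learning surrogate. The surrogate commits a new error in every cycle, so one needs to know that these errors do not accumulate.

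Adrian et al. [2024, Theorem 1] give such a guarantee for 3DVar. Suppose that a forecast with the true dynamics, followed by a correction, contracts distances by a factor $\lambda<1$. If the corrected one-step error of the surrogate is at most $\varepsilon$ and the noise has size $\gamma$, then the long-time mean error is at most a constant times $(\gamma+\varepsilon)/(1-\lambda)$.

To prove this, they introduce an "operational" filter that uses the true dynamics. They bound (a) its distance to the signal and (b) its distance to the surrogate filter, and then add the two limits. The operational filter can be dispensed with, because *the signal is already a trajectory of the true-model filter*, namely the one driven by noiseless data. The surrogate filter can therefore be compared with the signal directly.

## 2 Contributions

This note contributes a simpler proof of a known theorem. Specifically, we:

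1. Prove Theorem 1 of Adrian et al. [2024] at full strength. The only result quoted is the mean value inequality of calculus.
2. Remove the auxiliary filter and the repeated estimates that it requires (Table 1). The whole proof is shorter than part (a) of the original, which covers only the case of a perfect model.
3. Obtain from the same lines an explicit constant and a finite-time bound, which is attained in a noiseless example.

| | Adrian et al. [2024] | This note |
|---|---|---|
| Auxiliary filters | 1 | 0 |
| Error recursions derived and solved | 2 | 1 |
| Mean value arguments | 2 | 1 |
| Long-time bounds | 2, then combined | 1 |

*Table 1: Ingredients of the two proofs.*

## 3 Related work

**Accuracy of 3DVar with the true dynamics.** Subtracting the signal from the filter to obtain a contracting error recursion is standard. See Sanz-Alonso and Stuart [2015], Law et al. [2015, Theorem 4.10], and Sanz-Alonso et al. [2023, Theorem 9.2]. Our proof is that argument with one additional term. In place of a discrete Gronwall lemma or a geometric sum, we use the familiar device of subtracting the fixed point of an affine recursion.

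**Accuracy under model error.** Moodey et al. [2013] already treat model error as a forcing term in a single recursion, but they require regularity of the forecast model itself. To avoid this, we add and subtract the true forecast of the current estimate. That step is taken from part (b) of the proof of Adrian et al. [2024], where it serves to compare two filters.

Bach et al. [2024, Theorem 6.37] give a textbook version of the surrogate theorem. We have not been able to consult the proof given there. Our step-by-step comparison is therefore with Adrian et al. [2024] only, and we claim no priority for comparing the filter directly with the signal.

**Other filters with learned dynamics.** Sanz-Alonso and Waniorek [2024] study ensemble Kalman filters by way of an intermediate mean-field filter. Li and Sanz-Alonso [2026] study continuous-time nudging. Both works use different hypotheses, and neither is needed here.

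## 4 Methodology

### 4.1 Setting

Fix norms on $\mathbb{R}^{d_x}$ and $\mathbb{R}^{d_y}$, and give matrices the induced operator norms. The true dynamics $\mathcal F:\mathbb{R}^{d_x}\to\mathbb{R}^{d_x}$ is differentiable, with Jacobian $D\mathcal F$. The surrogate $\mathcal F_s:\mathbb{R}^{d_x}\to\mathbb{R}^{d_x}$ is any Borel map, and $H\in\mathbb{R}^{d_y\times d_x}$ is the observation operator.

### 4.2 3DVar

Given observations $y_t$ and a gain $K\in\mathbb{R}^{d_x\times d_y}$, the surrogate filter is

$$
x_t^s=(I-KH)\mathcal F_s(x_{t-1}^s)+Ky_t,\qquad t\ge1. \tag{1}
$$

In 3DVar one takes $K=CH^{\mathrm T}(HCH^{\mathrm T}+R)^{-1}$, where $C$ and $R$ are the background and observation error covariances. The proof applies to any fixed $K$.

**Initialization.** The initial error is understood to have finite mean: $\mathbb E\|x_0^s-x_0^{\rm true}\|<\infty$. This is automatic for deterministic initial states. The original proof uses the same convention tacitly, and Appendix B shows that the theorem can fail without it.

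### 4.3 Long-time accuracy

**Assumption 1.** For $t\ge 1$, the signal and the data satisfy

$$
x_t^{\rm true}=\mathcal F(x_{t-1}^{\rm true}),\qquad y_t=Hx_t^{\rm true}+\gamma\eta_t, \tag{2}
$$

where $\gamma\ge0$ and the $\eta_t$ are i.i.d. with $\mathbb E\|\eta_t\|<A$ for a constant $A>0$.

**Theorem 1** (Adrian et al. [2024], with explicit constants). *Let Assumption 1 hold. Let $\lambda\in(0,1)$ and $\varepsilon\ge0$ be such that, for every $x\in\mathbb{R}^{d_x}$,*

$$
\|(I-KH)D\mathcal F(x)\|\le\lambda, \tag{3}
$$

$$
\|(I-KH)(\mathcal F_s(x)-\mathcal F(x))\|\le\varepsilon. \tag{4}
$$

*Set $r=(\varepsilon+\gamma\|K\|A)/(1-\lambda)$. Then the error $e_t=x_t^s-x_t^{\rm true}$ satisfies*

$$
\mathbb E\|e_t\|\le r+\lambda^t\bigl(\mathbb E\|e_0\|-r\bigr),\qquad t\ge0. \tag{5}
$$

*In particular, with $c=\max\{1,\|K\|A\}$, which does not depend on $\gamma$, $\lambda$, or $\varepsilon$,*

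$$
\limsup_{t\to\infty}\mathbb E\|x_t^s-x_t^{\rm true}\|\le c\,\frac{\gamma+\varepsilon}{1-\lambda}. \tag{6}
$$

Appendix A contains the proof. It uses the noise only through the bound $\mathbb E\|\eta_t\|\le A$, so the theorem also holds when the $\eta_t$ are dependent or differently distributed.

## 5 Conclusions

Surrogate error and observation noise are two additive perturbations of one contraction, and a single recursion controls both. Allowing a surrogate adds just one term to the accuracy proof for 3DVar with a perfect model.

## Appendix A: Proof of Theorem 1

We use the mean value inequality [Dieudonné, 1960, §8.5]: if $G:\mathbb R^{d}\to\mathbb R^{d}$ is differentiable and $\|DG(x)\|\le\lambda$ for all $x$, then $\|G(u)-G(v)\|\le\lambda\|u-v\|$ for all $u,v$.

*Proof.* Write $N=I-KH$. By (1) and (2), $e_t=N[\mathcal F_s(x_{t-1}^s)-\mathcal F(x_{t-1}^{\rm true})]+\gamma K\eta_t$. That is,

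$$
e_t=N\bigl[\mathcal F_s(x_{t-1}^s)-\mathcal F(x_{t-1}^s)\bigr]+N\bigl[\mathcal F(x_{t-1}^s)-\mathcal F(x_{t-1}^{\rm true})\bigr]+\gamma K\eta_t .
$$

The first term has norm at most $\varepsilon$, by (4). The second has norm at most $\lambda\|e_{t-1}\|$, by (3) and the mean value inequality for $N\mathcal F$. The third has mean norm at most $\gamma\|K\|A$. Since $\varepsilon+\gamma\|K\|A=(1-\lambda)r$, we get

$$
\mathbb E\|e_t\|-r\;\le\;\lambda\bigl(\mathbb E\|e_{t-1}\|-r\bigr)\;\le\;\cdots\;\le\;\lambda^t\bigl(\mathbb E\|e_0\|-r\bigr).
$$

This is (5). The right side tends to $0$ and $r\le c(\gamma+\varepsilon)/(1-\lambda)$, which gives (6). $\qquad\blacksquare$

## Appendix B: Remarks on the statement

These remarks concern the scope of Theorem 1 and are not used in its proof.

**An equality case.** Take $d_x=d_y=1$ and $H=C=R=1$, so that $K=1/2$. Let $\mathcal F(x)=2\lambda x$ and $\mathcal F_s(x)=2\lambda x+2\varepsilon$. Then (3) and (4) hold, and

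$$
e_t=\lambda e_{t-1}+\varepsilon+\tfrac{\gamma}{2}\eta_t .
$$

If $\gamma=0$ and $e_0\ge0$, then (5) is an equality for every $t$.

**The initial error.** In the same example, for any $\gamma$, the variable $e_t-\lambda^te_0$ is integrable. Hence $\mathbb E|e_0|=\infty$ forces $\mathbb E|e_t|=\infty$ for all $t$, so the convention of Section 4.2 cannot simply be dropped. In general, the proof can be started at any time when the mean error is finite. Thus, without the convention, (6) holds if and only if $\mathbb E\|e_t\|<\infty$ for some $t$.

**Gains tuned to the noise level.** As in the original proof, $c$ depends on $K$. It can still be chosen independently of $\gamma>0$ if $R=\gamma^2R_0$, with fixed $R_0$ positive definite and $C$ positive semidefinite. Indeed, setting $M=R_0^{-1/2}HC^{1/2}$ gives

$$
K=C^{1/2}\,\bigl[M^{\mathrm T}(MM^{\mathrm T}+\gamma^2I)^{-1}\bigr]\,R_0^{-1/2}.
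$$

The nonzero singular values of the bracketed matrix are $\sigma/(\sigma^2+\gamma^2)\le1/\sigma$, where $\sigma$ ranges over the nonzero singular values of $M$. Therefore $\sup_{\gamma>0}\|K\|<\infty$.
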